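# Deterministic Finite-Sum Minimization with Arbitrary S-Bit Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic methods for minimizing an average of $n\ge4$ smooth, strongly convex functions on $\mathbb R^d$ with condition number $\kappa\ge7$. In each access, the method picks a component and learns any $S$ bits about it. Computation and memory are unlimited. For quadratic components and $d\log_2d\le S\le d^2$, we prove that relative accuracy $1/4$ requires $\Omega(n\min\{\sqrt\kappa,(d^2/S)^{1/3}\})$ accesses. If $n\ge\kappa$ and an answer can hold a rounded gradient, a new cyclic method attains this bound up to logarithmic factors, whereas randomized SAGA needs only logarithmically many epochs. For general components and small $\varepsilon$, we prove the lower bound $\Omega(n\sqrt\kappa\log(1/\varepsilon))$ for every $S$, in dimension $\mathrm{poly}(\kappa/\varepsilon)\log(nS)$.

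**Keywords:** Cyclic updates · SAGA · Incremental methods · Derandomization · Lower bounds

## 1 Introduction

Our subject is the problem
$$
\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{P}
$$
scaled so that each $f_i$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient. Write $x^\star$ for the minimizer and $f^\star=f(x^\star)$. We call $\hat x$ *$\varepsilon$-accurate* if $f(\hat x)-f^\star\le\varepsilon(f(0)-f^\star)$.

When $n\ge\kappa$, SAGA [7] solves (P) in logarithmically many epochs. Park and Ryu [16] proved that its cyclic variant contracts by $1-1/(368\kappa^2)$ per epoch, and they asked for a systematic comparison of deterministic and randomized complexity. If components are seen only through gradients and proximal maps, deterministic methods need order $\sqrt\kappa$ epochs [21].

A program that has loaded a component can do much more than differentiate it. It can extract eigenvectors, compute a summary that helps select a representative subsample, or hash the data and use the result as a seed for SAGA. Gradient lower bounds do not address these strategies. We ask whether any of them can replace randomness.

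**Model.** A method is given $\nabla f_1(0),\dots,\nabla f_n(0)$ exactly and for free. In one *access*, it chooses an index $i$ and an arbitrary map $q$ with values in $\{0,1\}^S$, and it receives $q(f_i)$. Both choices may depend on all earlier answers. We count accesses in the worst case. On quadratics, we assume that the method's rules are Borel measurable.

The model covers gradients, proximal steps, sketches, and derivatives of any order, provided the rounded answer fits in $S$ bits. Some limit on precision is necessary, since one real number can encode a whole component.

**Main method.** Let $f_i(x)=\frac12x^TH_ix-b_i^Tx$ and $H=\frac1n\sum_iH_i$. Fix integers $\ell$ and $p$. Start from $M=I$ and $R_i=H_i$, and make $p$ cyclic passes. At component $i$, let $(\sigma_j,z_j)_{j=1}^\ell$ be the leading orthonormal eigenpairs of $M^{-1/2}R_iM^{-1/2}$, and set
$$
\begin{aligned}
Y&=M^{1/2}\,[\sqrt{\sigma_1}z_1,\dots,\sqrt{\sigma_\ell}z_\ell],\\
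R_i&\leftarrow R_i-YY^T,\\
M&\leftarrow M+\tfrac1n\bigl(\tilde Y\tilde Y^T+\tfrac1{2p}I\bigr).
\end{aligned}\tag{1}
$$
Here $\tilde Y$ is a rounding of $Y$, and it is the answer to the access. This is a valid answer because $R_i$ is determined by $H_i$ and the earlier answers. The method then runs the heavy-ball iteration with preconditioner $M$, using one cyclic pass per step.

**Prior work.** Cyclic methods with linear rates include C-SAGA [16] and DIAG [13]. Following Agarwal and Bottou [1], Woodworth and Srebro [21] proved the deterministic lower bound $\Omega(n\sqrt\kappa\log(1/\varepsilon))$ for gradient and proximal oracles. Theirs is the closest earlier result. Arjevani and Shamir [2, 3] treated distributed and second-order methods under structural assumptions, and they gave an unrestricted bound for one communication round. The lower bounds for quadratics in [4, 8, 19] concern matrix–vector products. Bounds for arbitrary messages appear in [6, 11, 20], but they do not give $n\sqrt\kappa$ accesses.

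We borrow Nesterov's chain [14] and the idea from [21] of placing each link on components that the method has just skipped. Large product sets and pointer tables come from communication complexity [15, 17], and random subspaces serve as hard inputs in [6]. For the upper bound, low-rank Hessian residuals appear in FedNL [18] and the determinant potential appears in online row sampling [5]. Cube-root balances between deflation and iteration are also known; see [10].

## 2 Complexity analysis

Throughout, $n\ge4$, $d\ge3$, $\kappa\ge7$, and $0<\varepsilon\le1/4$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line. Define
$$
\Phi=\min\bigl\{\sqrt\kappa,\ (d^2/S)^{1/3}\bigr\},\qquad w=\lceil\log_2(nd\kappa/\varepsilon)\rceil .
$$

**Theorem 1.** *There are universal constants $c,C,C_0$ such that the following hold for quadratic components.*

1. *If $d\log_2d\le S\le d^2$, every deterministic method that always returns an $\varepsilon$-accurate point makes at least $c\,n\Phi$ accesses on some instance.*
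2. *If $C_0dw\le S\le d^2$, and either $n\ge\kappa$ or $\Phi=\sqrt\kappa$, a deterministic method returns an $\varepsilon$-accurate point in at most $Cw^2\Phi$ cyclic passes.*

**Theorem 2.** *Let $S\ge1$, $\varepsilon\le2^{-11}$, and $d\ge C(\kappa/\varepsilon)^5\log(nS)$. Every deterministic method that returns an $\varepsilon$-accurate point for all instances of (P) makes at least $c\,n\sqrt\kappa\log(1/\varepsilon)$ accesses on some instance.*

Theorem 2 matches the rate of the accelerated full gradient method [14]. For fixed $\kappa$ and $\varepsilon$, it permits answers of length exponential in $d$. Theorem 1 shows that, for quadratics with $n\ge\kappa$, richer oracles begin to help at $S\approx d^2/\kappa^{3/2}$. In that regime, choosing the order adaptively gains at most logarithmic factors over cycling.

Both lower bounds also apply to a method that inspects one component at a time without restriction but retains only $S$ bits between visits. Its next memory state is an $S$-bit answer.

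Two standard techniques are unavailable here. No fixed input distribution can be hard on average, because SAGA with some fixed seed performs well on it. Nor can an adversary just rotate the directions not yet discovered, because a query can ask for those directions. Instead, we keep a large set of candidates for each component. We then show that many candidates behave, approximately, in a prescribed way on a newly drawn direction.

**Corollary 1.** *Let $n\ge\kappa$ and $S=C_0dw\le d^2$. The deterministic complexity of quadratic sums is $n\min\{\sqrt\kappa,d^{1/3}\}$ up to factors polynomial in $w$. In the same model, SAGA is $\varepsilon$-accurate in expectation after $O(nw)$ accesses.*

### 2.1 Main proof

This subsection proves the lower bound in Theorem 1. We begin with two standard facts.

Let $f(x)=\frac12x^THx-b^Tx$, and put
$$
s=b^TH^{-1}b=\max_{z\ne0}\frac{(b^Tz)^2}{z^THz}.
$$
An $\varepsilon$-accurate point satisfies $\|\hat x-x^\star\|_H^2\le s/4$, where $\|z\|_H^2=z^THz$. By Cauchy–Schwarz,
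$$
s/2\le b^T\hat x\le 3s/2.\tag{2}
$$
In particular, more than $n/2$ accesses are always necessary. Otherwise, start from $H_i=I$ and $b\ne0$, and replace every unvisited $H_i$ by $\kappa I$. This divides $s$ by at least $4$ without changing the output, contradicting (2).

Next, let $\mathcal G$ be the set of orthogonal projectors on $\mathbb R^d$ of a fixed rank $r\in[d/3,2d/3]$. Let $\nu$ be its rotation-invariant probability measure. For a Borel set $X\subseteq\mathcal G$ of positive measure, write $\Delta(X)=\log(1/\nu(X))$. Then
$$
\mathbb E_{\Pi'\sim\nu}\operatorname{dist}_F(\Pi',X)^2\le C\,\frac{1+\Delta(X)}d.\tag{3}
$$
To see this, recall that a function $h$ on $SO(d)$ that is $L$-Lipschitz in Frobenius norm satisfies $\mathbb P(h\ge\mathbb Eh+t)\le e^{-(d-2)t^2/(24L^2)}$ under Haar measure [12, Theorem 5.17]. Fix $\Pi_0\in\mathcal G$. The function $h(U)=\operatorname{dist}_F(U\Pi_0U^T,X)$ is $2$-Lipschitz and vanishes with probability at least $\nu(X)$. Applying the tail bound to $\pm h$ gives $(\mathbb Eh)^2\le C\Delta(X)/d$ and $\operatorname{Var}h\le C/d$.

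For $k\in\mathbb R^d$, define
$$
e(X,k)=\operatorname*{ess\,sup}_{\Pi\in X}\|\Pi k\|^2 .
$$

**Lemma 1.** *Fix $X$ and $k$, and let $g\sim N(0,\tau I/d)$ with $\tau\in\{1,2\}$. There is a set $X_g\subseteq X$, taking finitely many values as $g$ varies, such that $\Delta(X_g)\le\Delta(X)+Cd\log d$ always holds and*
$$
\mathbb E\bigl(e(X_g,k+g)-e(X,k)\bigr)_+\le C\,\frac{\Delta(X)+d\log d}{d^2}+C\sqrt{\frac{e(X,k)}d}.
$$

*Proof.* Put $e=e(X,k)$. Let $\mathcal N$ be a $(1/d)$-net of the unit ball, contained in the ball, with $|\mathcal N|\le(3d)^d$. For some $u\in\sqrt e\,\mathcal N$, the set
$$
X'=\{\Pi\in X:\|\Pi k-u\|\le\sqrt e/d\}
$$
has measure at least $\nu(X)/|\mathcal N|$.

For $y\in\mathcal N$, let $X^y=\{\Pi\in X':\|\Pi y\|\le1/d\}$. Call $y$ *rich* if $\nu(X^y)\ge\nu(X')/(2|\mathcal N|)$. Remove from $X'$ all sets $X^y$ for which $y$ is not rich. The remainder $X''$ has measure at least $\nu(X')/2$.

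Let $v$ be a unit vector and $\Pi\in X''$. A net point $y$ within $1/d$ of $(I-\Pi)v$ satisfies $\Pi\in X^y$, so it is rich. Hence the rich point $y(v)$ nearest to $v$ satisfies
$$
\|v-y(v)\|\le D(v)+1/d,\qquad D(v):=\inf_{\Pi\in X''}\|\Pi v\|.
$$
Take $v=g/\|g\|$ and $X_g=X^{y(v)}$. Then $\Delta(X_g)\le\Delta(X)+\log(2|\mathcal N|^2)$, and $\|\Pi v\|\le D(v)+2/d$ on $X_g$.

To bound $D(v)$, generate a uniform unit vector by drawing $\Pi'\sim\nu$ and then drawing $v$ uniformly from the unit sphere of $\ker\Pi'$. For every $\Pi$,
$$
\mathbb E\bigl[\|\Pi v\|^2\mid\Pi'\bigr]=\mathbb E\bigl[\|(\Pi-\Pi')v\|^2\mid\Pi'\bigr]\le\frac{\|\Pi-\Pi'\|_F^2}{d-r}.
$$
Take the infimum over $\Pi\in X''$ and apply (3) to obtain
$$
\mathbb E\,D(v)^2\le C\,\frac{\Delta(X)+d\log d}{d^2}.
$$

Since $\Pi$ is a projector, $\langle\Pi k,\Pi g\rangle=\langle\Pi k,g\rangle$. Therefore, almost everywhere on $X_g$,
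$$
\|\Pi(k+g)\|^2\le e+2|\langle u,g\rangle|+\frac{2\sqrt e\,\|g\|}d+\|g\|^2\Bigl(D(v)+\frac2d\Bigr)^2.
$$
The claim follows from $\mathbb E|\langle u,g\rangle|\le\sqrt{2e/d}$, $\mathbb E\|g\|^2\le2$, and the independence of $\|g\|$ and $v$. ∎

**Rounds.** Let $m=\lfloor n/4\rfloor$, so that $n/m\le7$. Suppose a deterministic method makes at most $mP$ accesses, and set $Q=P+1$. Divide the accesses into $P$ consecutive rounds of at most $m$ each.

Let $A_0=\emptyset$. For $1\le t\le P$, let $A_t$ consist of the $m$ smallest indices $i\equiv t\pmod2$ that are not accessed in round $t$. We append a round $Q$ without accesses, in two versions:

- In the *free ending*, $A_Q=\emptyset$.
- In the *grounded ending*, $A_Q$ consists of the $m$ smallest indices $i\equiv Q\pmod 2$.

The adversary keeps a set $X_i$ of candidates for each component. It answers an access to $i$ with a string whose preimage in $X_i$ has the largest measure, and it replaces $X_i$ by that preimage. This increases $\Delta(X_i)$ by at most $S\log2$. Every instance in $\prod_iX_i$ is consistent with all answers so far. In particular, the method has the same output in both endings.

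**Quadratic instances.** Draw independent $v_1,\dots,v_Q\sim N(0,I/d)$. The components are
$$
f_i(x)=\tfrac12x^T(I+\lambda\Pi_i)x-v_1^Tx,\qquad\lambda=10^4Q^2,\tag{4}
$$
where $\Pi_i$ has rank $\lfloor d/2\rfloor$. Initially $X_i=\mathcal G$. Each index also carries vectors $k_i$ and $r_i$, initially zero.

To *plant $g$ in the kernel* of $i$, we shrink $X_i$ by applying Lemma 1 to $(X_i,k_i)$, and we add $g$ to $k_i$. To *plant $g$ in the range*, we do the same with $(I-X_i,r_i)$, where $I-X_i=\{I-\Pi:\Pi\in X_i\}$.

In round $t$, each $i\notin A_{t-1}$ receives exactly one of these operations:

- **(a)** If $i\notin A_t$, plant $v_t$ in the kernel.
- **(b)** If $i\in A_t$ and $t<Q$, plant $v_t+v_{t+1}$ in the kernel and then $v_t-v_{t+1}$ in the range.
- **(c)** If $i\in A_t$ and $t=Q$, plant $v_Q$ in the range.

An index accessed in round $t$ cannot belong to $A_t$, so we perform (a) just before its first access in that round. The other indices wait until the round ends, when $A_t$ is known. In either case, the operation acts on the state that the index had at the start of the round.

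All ties are broken in a fixed order. The sets are then defined by finitely many Borel conditions, so the quantities below are measurable. Define
$$
e_i=e(X_i,k_i)+e(I-X_i,r_i),\qquad\bar e=\frac1n\sum_ie_i .
$$

**Lemma 2.** *If $S\ge d\log_2d$, then $\mathbb E\,\bar e\le C_1P^2S/d^2$ after either ending, where $C_1$ is universal.*

*Proof.* There are at most $mP$ accesses and at most $2Q$ plantings per index. So at all times
$$
\frac1n\sum_i\Delta(X_i)\le CPS.\tag{5}
$$

The vector $v_{t+1}$ is first used in (b), after the last access of round $t$, and then only for indices in $A_t$. By induction, the set $A_{t-1}$ and the states of all $i\notin A_{t-1}$ at the start of round $t$ are functions of $v_1,\dots,v_{t-1}$. Condition on these vectors and fix such an $i$.

The choice of operation may depend on $v_t$. We therefore bound the increase of $e_i$ by the sum of the positive parts of the increases that *all* operations available in this round would cause. Lemma 1 applies to each term. For the second planting in (b), condition also on $v_t+v_{t+1}$, which is independent of $v_t-v_{t+1}$. Shrinking $X_i$ never increases either term of $e_i$. Hence the conditional expected increase is at most
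$$
C\,\frac{\Delta(X_i)+d\log d}{d^2}+C\sqrt{\frac{e_i}d},
$$
evaluated at the start of the round. For $i\in A_{t-1}$, the error does not increase.

Let $E_t$ be the expectation of $\bar e$ after round $t$. By (5) and Jensen's inequality,
$$
E_t\le E_{t-1}+\frac{CPS}{d^2}+C\sqrt{\frac{E_{t-1}}d}
\le\Bigl(1+\frac1P\Bigr)E_{t-1}+\frac{CPS}{d^2}.
$$
The last step uses Young's inequality and $P/d\le PS/d^2$. Iterate $P+1$ times from $E_0=0$. ∎

*Proof of Theorem 1, part 1.* Let $P=\lfloor c_1\Phi\rfloor$ for a small universal $c_1$. If $P=0$, the bound $n/2$ suffices. Otherwise, suppose that $mP$ accesses are enough. For small $c_1$, the definition of $\Phi$ and the inequality $S\ge d$ give
$$
\lambda\le\kappa-1,\qquad\frac{8C_1P^2S}{d^2}\le\frac Q\lambda,\qquad\frac{4Q^2(Q+1)}d\le\frac12 .
$$
In particular, the components (4) are admissible.

Let $V=[v_1,\dots,v_Q]$, so that $\mathbb E\|V^TV-I\|_F^2=Q(Q+1)/d$. By Lemma 2 and Markov's inequality, with probability at least $1/4$,
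$$
\|V^TV-I\|_F^2\le\frac1{4Q},\qquad\text{and}\qquad\bar e\le\frac Q\lambda\ \text{ in both endings}.
$$
Fix such an outcome, and note that $\|V\|^2\le2$. In each ending, choose $\Pi_i\in X_i$ obeying the two essential-supremum bounds. Put $\bar\Pi=\frac1n\sum_i\Pi_i$ and $H=I+\lambda\bar\Pi$.

In the free ending, every $k_i$ equals $x:=v_1+\dots+v_Q$. We have $v_1^Tx\ge1/2$ and $x^THx\le2Q+\lambda\bar e\le3Q$. Thus
$$
s_{\rm free}\ge\frac1{12Q}.
$$

In the grounded ending, the range vectors telescope to $\sum_ir_i=mv_1$. Each $r_i$ is a signed sum of distinct columns of $V$, so $\|r_i\|^2\le2Q$. For every $z$,
$$
\begin{aligned}
v_1^Tz&=\frac1m\sum_i\bigl(\langle r_i,\Pi_iz\rangle+\langle(I-\Pi_i)r_i,z\rangle\bigr)\\
&\le7\Bigl(\sqrt{2Q}\sqrt{z^T\bar\Pi z}+\sqrt{\bar e}\,\|z\|\Bigr)
\le7\sqrt{2Q/\lambda+\bar e}\;\|z\|_H .
\end{aligned}
$$
Thus
$$
s_{\rm grounded}\le\frac{147Q}\lambda<\frac1{48Q}.
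$$

By (2), the common output satisfies both $v_1^T\hat x\ge1/(24Q)$ and $v_1^T\hat x<1/(32Q)$. This contradiction shows that more than $mP\ge c_1n\Phi/14$ accesses are needed. ∎

### 2.2 General components

We keep the rounds, the sets $A_t$, and the answering rule, but we replace projectors by tables.

Let $W_0$ and $W_1$ be disjoint sets of $N$ labels each. The table $T_i$ maps $W_{i\bmod2}$ to $W_{(i+1)\bmod2}\cup\{0,*\}$. Under the reference measure $\nu$, its entries are independent with a common law $\pi$. This law gives mass $1/3$ to each of $0$ and $*$, and mass $1/(3N)$ to each label. As before, $\Delta(X)=\log(1/\nu(X))$. The method is told a starting label $a_1$.

**Lemma 3.** *Let $N=C(nQS)^4$ with $C$ a large integer. For every deterministic method with at most $mP$ accesses, there are distinct labels $a_t\in W_{t\bmod 2}$, $t\le Q$, and one tuple of tables for each ending, such that both tuples produce the same answers. Moreover, with $a_{Q+1}=0$, for all $t\le Q$ and $i\equiv t\pmod2$,*
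$$
T_i(a_t)=\begin{cases}a_{t+1}&\text{if }i\in A_t,\\ *&\text{otherwise.}\end{cases}\tag{6}
$$

*Proof.* For a nonempty set $X$ of tables, let $\pi_a$ be the law of $T(a)$ under $\nu(\cdot\mid X)$. Superadditivity of relative entropy gives $\sum_a\mathrm{KL}(\pi_a\|\pi)\le\Delta(X)$.

Call a value $y$ *scarce at $a$* if $\pi_a(y)<\pi(y)/2$. The scarce values have total $\pi$-mass at most $2\|\pi_a-\pi\|_1$. Let $a$ and $a'$ be independent uniform labels from the domain and the opposite side. By Pinsker's inequality,
$$
\mathbb P(\text{one of }0,*,a'\text{ is scarce at }a)\le6\,\mathbb E\|\pi_a-\pi\|_1\le6\sqrt{2\Delta(X)/N}.\tag{7}
$$

Draw $a_1,\dots,a_Q$ independently and uniformly from their respective sides. In round $t$, restrict each $X_i$ with $i\equiv t$ to the tables satisfying (6). Do this just before the first access to $i$ in the round, or at the end if there is none. Skip the restriction if the required value is scarce. Then always
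$$
\Delta(X_i)\le\bar\Delta:=nPS+Q\log(6N).
$$

As in Lemma 2, each $X_i$ with $i\equiv t$ is a function of $a_1,\dots,a_{t-1}$ at the start of round $t$. So (7) applies. The probability that a label repeats, or that a restriction is skipped in either ending, is at most
$$
Q^2/N+6nQ\sqrt{2\bar\Delta/N}<1.
$$
Fix an outcome with neither event, and choose tables from the final sets. ∎

For $y\in\mathbb R^Q$, set $y_{Q+1}=0$ and define
$$
K_i=\{y:y_t\le y_{t+1}\text{ whenever }i\in A_t\},\qquad
F(y)=\frac12\|y\|^2-y_1+\frac{\kappa-1}{2n}\sum_i\operatorname{dist}(y,K_i)^2 .
$$
Let $y^{\rm f}$ and $y^{\rm g}$ be the minimizers of $F$ in the free and grounded endings.

**Lemma 4.** *Both minimizers are nonnegative. There is $G\ge1/(2\sqrt\kappa)$ such that $\min F\ge-G$ in both endings and*
$$
\|y^{\rm f}-y^{\rm g}\|^2\ge\tfrac12\,G\,e^{-10Q/\sqrt\kappa}.
$$

*Proof.* By parity, the constraints of each $K_i$ involve disjoint coordinates. With $\beta=(\kappa-1)m/(2n)$, the distance terms of $F$ therefore equal $\frac\beta2\sum_{t<Q}(y_t-y_{t+1})_+^2$, plus $\beta(y_Q)_+^2$ in the grounded ending.

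Define $\omega$ and $\theta$ by $\omega=\beta^{-1/2}=2\sinh(\theta/2)$, and put $B=\theta Q$. Consider the positive decreasing vectors
$$
y^{\rm f}_t=\omega\,\frac{\cosh(\theta(Q+\frac12-t))}{\sinh B},\qquad
y^{\rm g}_t=\omega\,\frac{\sinh(\theta(Q+\frac12-t))}{\cosh B}.
$$
When extended to $t=0$ and $t=Q+1$, both formulas satisfy $y_t+\beta(2y_t-y_{t-1}-y_{t+1})=0$ and $\beta(y_0-y_1)=1$. Their extended values at $Q+1$ are $y^{\rm f}_Q$ and $-y^{\rm g}_Q$. These identities are the optimality conditions.

In both endings, $-\min F=y_1/2\le G:=\frac\omega2\coth B$. Since $\beta\le\kappa$, we have $G\ge1/(2\sqrt\kappa)$. Furthermore,
$$
y^{\rm f}_t-y^{\rm g}_t=\frac{\omega\cosh(\theta(t-\frac12))}{\sinh B\cosh B},\qquad
\sum_{t=1}^Q\cosh^2\bigl(\theta(t-\tfrac12)\bigr)=\frac Q2+\frac{\sinh2B}{4\sinh\theta}.
$$
Hence $\|y^{\rm f}-y^{\rm g}\|^2\ge G/(\cosh(\theta/2)\cosh^2B)$. Finally, $\beta\ge(\kappa-1)/14$ gives $\theta\le5/\sqrt\kappa$ and $\cosh(\theta/2)\le2$. ∎

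*Proof of Theorem 2.* Let $Q=\lfloor\sqrt\kappa\log(1/\varepsilon)/20\rfloor$. If $Q<2$, the bound $n/2$ suffices. Otherwise, suppose that $m(Q-1)$ accesses are enough.

Put $\delta=c\varepsilon/\kappa^{3/2}$ and $\eta=\delta/Q$, and take $N$ as in Lemma 3. The assumption on $d$ gives $d\ge4\eta^{-2}\log(2N)$. By Hoeffding's inequality for random sign vectors, there are unit vectors $u_a$, $a\in W_0\cup W_1$, whose pairwise inner products are at most $\eta$ in absolute value. Set $u_0=0$ and $\zeta=4\sqrt Q\,\eta$, and define
$$
\begin{aligned}
\mathcal C_i&=\{x:\langle u_a-u_{T_i(a)},x\rangle\le\zeta\text{ whenever }T_i(a)\ne*\},\\
f_i(x)&=\tfrac12\|x\|^2-\langle u_{a_1},x\rangle+\tfrac{\kappa-1}2\operatorname{dist}(x,\mathcal C_i)^2 .
\end{aligned}
$$
These components are admissible. Since $0\in\mathcal C_i$, their gradients at $0$ reveal only $a_1$. Take the labels and tables from Lemma 3, and let $U=[u_{a_1},\dots,u_{a_Q}]$, so that $\|U^TU-I\|\le\delta$.

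Fix an ending, and let $y^\star$ minimize $F$. Both $f$ and $F$ vanish at $0$ and are at least $\frac12\|\cdot\|^2-\|\cdot\|$. Hence $\|\hat x\|\le2$ and $\|y^\star\|\le2$.

Let $y$ be the projection of $y^\star$ onto $K_i$. It is obtained by averaging pairs of coordinates and possibly zeroing the last one, so $y\ge0$ and $\|y\|\le2$. The number $\langle u_a,Uy\rangle$ is within $\zeta/2$ of $y_t$ if $a=a_t$, and within $\zeta/2$ of $0$ otherwise. Together with (6) and $y\ge0$, this shows that $Uy\in\mathcal C_i$. Therefore $\operatorname{dist}(Uy^\star,\mathcal C_i)^2\le(1+\delta)\operatorname{dist}(y^\star,K_i)^2$, and
$$
f^\star\le f(Uy^\star)\le\min F+C\kappa\delta .
$$

Conversely, if $x\in\mathcal C_i$, then $U^Tx$ violates each constraint of $K_i$ by at most $\zeta$. It is thus within $\sqrt Q\,\zeta=4\delta$ of $K_i$. So $\operatorname{dist}(U^T\hat x,K_i)\le\sqrt{1+\delta}\operatorname{dist}(\hat x,\mathcal C_i)+4\delta$, and
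$$
F(U^T\hat x)\le f(\hat x)+C\kappa\delta .
$$

Combine these bounds with $f(\hat x)\le(1-\varepsilon)f^\star$. For small $c$, we obtain
$$
F(U^T\hat x)-\min F\le\varepsilon G+C\kappa\delta\le2\varepsilon G.
$$
The point $U^T\hat x$ is the same in both endings, so strong convexity gives $\|y^{\rm f}-y^{\rm g}\|^2\le16\varepsilon G$. Lemma 4 gives $\|y^{\rm f}-y^{\rm g}\|^2\ge G\sqrt\varepsilon/2$. These bounds are incompatible for $\varepsilon\le2^{-11}$. ∎

### 2.3 Upper bounds

Since $\|\nabla f_i(x)-\nabla f_i(0)\|\le\kappa\|x\|$, an answer of $O(d\log(d\kappa/\delta))$ bits specifies $\nabla f_i(x)$ with error at most $\delta\|x\|$. We call this a *$\delta$-rounded gradient*.

**Lemma 5.** *Let $n\ge\kappa$, and suppose that $\|\tilde Y\tilde Y^T-YY^T\|\le1/(2p)$ at every step of (1). After $p$ passes, $M\succeq I$ and*
$$
\tfrac13M\preceq H\preceq(1+\Lambda)M,\qquad\Lambda=\frac{d\log_2(\kappa+2)}{\ell p}.
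$$

*Proof.* Each $R_i$ decreases and stays positive semidefinite. Each increment of $M$ lies between $\frac1nYY^T$ and $\frac1n(YY^T+\frac1pI)$. With $\bar R=\frac1n\sum_iR_i$, the final matrices therefore satisfy
$$
I+H-\bar R\preceq M\preceq2I+H\preceq3H.
$$

After an access to $i$, we have $R_i\preceq\sigma_\ell M$, and this inequality persists. Since $\sigma_\ell\le\kappa\le n$, the access multiplies $\det M$ by at least $(1+\sigma_\ell/n)^\ell\ge2^{\ell\sigma_\ell/n}$. The final determinant is at most $(\kappa+2)^d$. So in some pass, the average of $\sigma_\ell$ over the $n$ components is at most $\Lambda$. It follows that $\bar R\preceq\Lambda M$ at the end. ∎

**Lemma 6.** *Suppose a known matrix $M\succeq I$ satisfies $\frac13M\preceq H\preceq\frac\chi3M$, where $\chi\ge3$. Then $O(\sqrt\chi\log(\chi/\varepsilon))$ passes of $\delta$-rounded gradients, with $\delta=\sqrt\varepsilon/(36\chi)$, give an $\varepsilon$-accurate point.*

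*Proof.* In the variable $z=M^{1/2}x$, the Hessian has spectrum in $[1/3,\chi/3]$. One pass gives a gradient $\tilde g_j$ at $z_j$ with error at most $\delta\|z_j\|$. Put $\rho=(\sqrt\chi-1)/(\sqrt\chi+1)$ and run
$$
z_{j+1}=z_j-3(1-\rho)^2\tilde g_j+\rho^2(z_j-z_{j-1}),\qquad z_{-1}=z_0=0 .
$$
In each eigendirection, both characteristic roots have modulus $\rho$. The impulse response at lag $j$ is therefore at most $(j+1)\rho^j$ in absolute value. These bounds sum to $(1-\rho)^{-2}$, so
$$
\|z_j-z^\star\|\le(2j+1)\rho^j\|z^\star\|+3\delta\max_{l<j}\|z_l\| .
$$
Since $(2j+1)\rho^j\le\sqrt\chi+1$, induction gives $\|z_j\|\le6\sqrt\chi\,\|z^\star\|$. After $O(\sqrt\chi\log(\chi/\varepsilon))$ steps, we thus have $\|z_j-z^\star\|\le\sqrt{\varepsilon/\chi}\,\|z^\star\|$, which implies $\varepsilon$-accuracy. ∎

*Proof of Theorem 1, part 2.* If $\Phi=\sqrt\kappa$, apply Lemma 6 with $M=I$ and $\chi=3\kappa$.

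Otherwise, take $p=\lceil\Phi\rceil$ and $\ell=\lfloor S/(C_0dw)\rfloor$, so that $1\le\ell\le d$. Since $\|Y\|\le\sqrt\kappa$, rounding each entry to within $1/(6pd\sqrt\kappa)$ meets the hypothesis of Lemma 5. This takes $O(w)$ bits per entry, so $\tilde Y$ fits in $S$ bits when $C_0$ is a large integer. We obtain
$$
\Lambda\le\frac{Cw^2d^2}{Sp}\le Cw^2\Phi^2.
$$
Lemma 6 with $\chi=3(1+\Lambda)$ finishes in $O(w^2\Phi)$ further passes. Its rounded gradients also fit in $C_0dw$ bits. ∎

*Proof of Corollary 1.* The deterministic claim follows from Theorem 1. It remains to check that SAGA tolerates rounding.

Use stepsize $\gamma=1/(6\kappa)$, start at $x=0$, and initialize the table by $g_i=\nabla f_i(0)$. Put $\Sigma=\frac1n\sum_i\|g_i-\nabla f_i(x^\star)\|^2$. One exact step from any state satisfies the standard estimates (see [9])
$$
\begin{aligned}
\mathbb E\|x^+-x^\star\|^2&\le(1-\gamma)\|x-x^\star\|^2-(2\gamma-4\kappa\gamma^2)(f(x)-f^\star)+2\gamma^2\Sigma,\\
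\mathbb E\,\Sigma^+&\le(1-1/n)\Sigma+(2\kappa/n)(f(x)-f^\star).
\end{aligned}
$$
So $\Psi=\|x-x^\star\|^2+4n\gamma^2\Sigma$ contracts in expectation by $1-h$, where $h=\min\{\gamma,1/(2n)\}$.

A $\delta$-rounded gradient changes the next value of $\sqrt\Psi$ by at most $\sqrt5\gamma\delta\|x\|\le\delta(\sqrt\Psi+\|x^\star\|)$. By Minkowski's inequality, $\psi_j=(\mathbb E\Psi_j)^{1/2}$ obeys
$$
\psi_{j+1}\le(1-h/2+\delta)\psi_j+\delta\|x^\star\|,\qquad\psi_0\le\sqrt{1+n}\,\|x^\star\|.
$$
Take $\delta=h\sqrt{\varepsilon/\kappa}/8$, which requires $O(dw)$ bits per answer. After $O((n+\kappa)w)$ steps, $\psi_j^2\le(\varepsilon/\kappa)\|x^\star\|^2$. This gives $\varepsilon$-accuracy in expectation. ∎

## 3 Conclusion

In high dimension, deterministic methods cannot reach the access complexity of SAGA, whatever bounded amount of information they extract from each component. For quadratic sums with $n\ge\kappa$ and $C_0dw\le S\le d^2$, we determined their complexity up to logarithmic factors and attained it with a cyclic method.

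That method stores $d\times d$ matrices and computes eigendecompositions, so its guarantee concerns accesses and not running time. We do not know whether a method with $\tilde O(S)$ bits of memory can match it. The quadratic case with $n<\kappa$ and $S>d^2/\kappa^{3/2}$ also remains open: our lower bound holds there, but we have not shown it to be tight.
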